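# A Short Proof of Primal Superlinear Convergence for Moraru's Smooth Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moraru's method applies Newton's iteration to a smooth system of equations obtained from the Karush-Kuhn-Tucker (KKT) conditions by adding auxiliary variables. A short, self-contained proof is given that its primal sequence converges locally superlinearly under the original hypotheses: twice continuously differentiable data, linear independence of the active gradients, strict complementarity and second order sufficiency. The proof evaluates the linearized system at two points. The first gives convergence and the second gives the primal rate.

**Keywords:** nonlinear programming, KKT conditions, Newton method, primal superlinear convergence.

## 1 Introduction

This paper is concerned with the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m, \tag{1}$$

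whose data $f,g_i:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. Put $G=(g_1,\dots,g_m)^T$, and let

$$L(x,\lambda)=f(x)-\lambda^TG(x)$$

be the *Lagrange function*. Fix a local solution $x^*$ and a multiplier $\lambda^*$ satisfying the *KKT system*

$$\nabla_xL(x^*,\lambda^*)=0,\quad G(x^*)\ge0,\quad \lambda^*\ge0,\quad (\lambda^*)^TG(x^*)=0. \tag{2}$$

Write $\mathcal A=\{i: g_i(x^*)=0\}$ for the active set. The hypotheses are those of Moraru [1].

**Assumption A1** (*linear independence*). The vectors $\nabla g_i(x^*)$, $i\in\mathcal A$, are linearly independent.

**Assumption A2** (*strict complementarity*). $\lambda_i^*>0$ for every $i\in\mathcal A$.

**Assumption A3** (*second order sufficiency*). $p^T\nabla^2_{xx}L(x^*,\lambda^*)p>0$ for every $p\neq0$ such that $\nabla g_i(x^*)^Tp=0$ for all $i\in\mathcal A$.

Complementarity conditions can be turned into equations by means of auxiliary variables [2–4]. Moraru [1] does this with smooth functions and applies Newton's method. His main result, Theorem 2 of [1], states that under A1–A3 the primal iterates converge locally superlinearly. Such a statement does not follow just from superlinear convergence of the whole vector of unknowns. For stabilized sequential quadratic programming (SQP), for instance, Wu, Wang and Hu [5] exhibit a quadratically convergent primal-dual sequence whose primal error increases infinitely often.

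Primal rates have been studied extensively for related methods:

- quasi-Newton methods with equality constraints, by Boggs, Tolle and Wang [6], with a short derivation by Stoer and Tapia [7];
- methods for inequality constraints without strict complementarity, by Bonnans [8] and by Facchinei and Lucidi [9];
- perturbed and composite SQP methods, by Fernández, Izmailov and Solodov [10] and by Sarabi [11].

The proof in [1] expands the products $\lambda_ig_i(x)$ along the iterates. It then builds a correction that moves the primal error into the tangent subspace, applies A3 to the corrected vector, and absorbs the remainders. Another possible route is to reduce the iteration to an equality constrained one, control the auxiliary variables separately, and invoke an SQP theorem.

The proof below needs none of these steps. It bounds the distance from the new iterate to an arbitrary point by the linearized residual at that point, and then chooses the point so that the errors in the multipliers and auxiliary variables cancel. The cancellation for the multipliers is classical. It appears in Fletcher's analysis of the Lagrange-Newton method [12, Section 12.4], which is the closest earlier argument known to us. Our contribution is the choice of a point that also removes the auxiliary variables, although they enter nonlinearly. No result of [1] and no convergence theorem is assumed.

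Section 2 recalls the reformulation and checks that its Jacobian is nonsingular. Section 3 states the method, Section 4 proves the main theorem, Section 5 works out an example, and Section 6 concludes.

Norms are Euclidean, and $(x,\lambda,y)$ stands for a stacked column vector. The notation $a=o(b)$ means $\|a\|\le\epsilon b$ with $\epsilon\to0$ in the limit considered, so the case $b=0$ is allowed.

## 2 Smooth Reformulation of the KKT System

Following [1], take functions $u,v:\mathbb R\to\mathbb R_+$ with three properties.

**P1.** $u(t)>0$ exactly when $t>0$, and $v(t)>0$ exactly when $t<0$.

**P2.** Both functions are twice continuously differentiable.

**P3.** For $t\ne0$, the derivative $u'(t)$ vanishes exactly when $u(t)$ does, and likewise for $v$.

One such pair is

$$u(t)=\max(0,t)^3,\qquad v(t)=\max(0,-t)^3. \tag{3}$$

Properties P1 and P3 give

$$\begin{cases}u(t)=u'(t)=0,\quad v'(t)\ne0 & \text{if } t<0,\\ v(t)=v'(t)=0,\quad u'(t)\ne0 & \text{if } t>0.\end{cases} \tag{4}$$

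For $y\in\mathbb R^m$, let $U(y)$ and $V(y)$ be the vectors with components $u(y_i)$ and $v(y_i)$. Their Jacobians $U'(y)$ and $V'(y)$ are diagonal. With $z=(x,\lambda,y)$, the reformulated system is $F(z)=0$, where

$$F(z)=\begin{pmatrix}\nabla_xL(x,\lambda)\\ U(y)-G(x)\\ V(y)-\lambda\end{pmatrix},\qquad F'(z)=\begin{pmatrix}\nabla^2_{xx}L(x,\lambda)&-G'(x)^T&0\\ -G'(x)&0&U'(y)\\ 0&-I&V'(y)\end{pmatrix}.$$

As in [1], the method is studied near a zero $z^*=(x^*,\lambda^*,y^*)$ of $F$, so that

$$U(y^*)=G(x^*),\qquad V(y^*)=\lambda^*. \tag{5}$$

By (2), such a $y^*$ exists whenever $u$ and $v$ map onto $\mathbb R_+$, as the functions (3) do. From (5), P1 and A2 we obtain

$$y_i^*<0\ \text{ for } i\in\mathcal A,\qquad y_i^*>0\ \text{ for } i\notin\mathcal A. \tag{6}$$

The following statement is Theorem 1 of [1]. We include the standard argument, which is also the one used there.

**Theorem 1.** ***If A1–A3 and P1–P3 hold, then $F'(z^*)$ is nonsingular.***

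**Proof.** Suppose that $F'(z^*)(p,q,r)=0$, that is,

$$\nabla^2_{xx}L(x^*,\lambda^*)p=G'(x^*)^Tq,\qquad G'(x^*)p=U'(y^*)r,\qquad q=V'(y^*)r.$$

By (4) and (6), the last two equations give $\nabla g_i(x^*)^Tp=0$ for $i\in\mathcal A$ and $q_i=0$ for $i\notin\mathcal A$. Hence

$$p^T\nabla^2_{xx}L(x^*,\lambda^*)p=q^TG'(x^*)p=0,$$

and A3 forces $p=0$. The first equation becomes $\sum_{i\in\mathcal A}q_i\nabla g_i(x^*)=0$, so $q=0$ by A1. Finally $U'(y^*)r=V'(y^*)r=0$, so $r=0$ by (4) and (6). ■

## 3 The local Newton method

Denote the linearization of $F$ at $z=(x,\lambda,y)$ by

$$\ell_z(w)=F(z)+F'(z)(w-z).$$

Since $\nabla_xL(x,\lambda)-G'(x)^T(\mu-\lambda)=\nabla_xL(x,\mu)$, its value at $w=(\xi,\mu,\eta)$ is

$$\ell_z(w)=\begin{pmatrix}\nabla_xL(x,\mu)+\nabla^2_{xx}L(x,\lambda)(\xi-x)\\ U(y)+U'(y)(\eta-y)-G(x)-G'(x)(\xi-x)\\ V(y)+V'(y)(\eta-y)-\mu\end{pmatrix}. \tag{7}$$

**Algorithm 1** (Moraru [1]).

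**Step 1.** Choose $x^{(0)}$ and $y^{(0)}$. Set $\lambda^{(0)}=V(y^{(0)})$ and $k=0$.

**Step 2.** Given $z^{(k)}=(x^{(k)},\lambda^{(k)},y^{(k)})$, find $z^{(k+1)}$ from the linear system $\ell_{z^{(k)}}(z^{(k+1)})=0$.

**Step 3.** Increase $k$ by one and return to Step 2.

**Remark 1.** In [1], the third block of the linear system is solved for $\lambda^{(k+1)}$ and substituted into the first, which leaves $n+m$ equations. The iterates are the same. We omit the stopping test of [1], since a rate of convergence concerns the infinite sequence.

## 4 Superlinear convergence of the primal sequence

**Theorem 2.** ***Let A1–A3 and P1–P3 hold, and let $z^*=(x^*,\lambda^*,y^*)$ satisfy (5). If $(x^{(0)},y^{(0)})$ is sufficiently close to $(x^*,y^*)$, then the iterates of Algorithm 1 are uniquely defined, converge to $z^*$, and satisfy***

$$\|x^{(k+1)}-x^*\|+\|\lambda^{(k+1)}-\lambda^*\|=o\big(\|x^{(k)}-x^*\|\big). \tag{8}$$

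***In particular, $x^{(k)}$ converges to $x^*$ superlinearly.***

**Proof.** The map $F$ is continuously differentiable. By Theorem 1 and (6), there are a ball $B$ centered at $z^*$ and a constant $C$ such that, for every $z=(x,\lambda,y)\in B$, the matrix $F'(z)$ is invertible with $\|F'(z)^{-1}\|\le C$, and each $y_i$ has the same nonzero sign as $y_i^*$.

For $z\in B$, let $z^+=(x^+,\lambda^+,y^+)$ be the unique zero of $\ell_z$. Then $\ell_z(w)=F'(z)(w-z^+)$, and therefore

$$\|z^+-w\|\le C\,\|\ell_z(w)\|\qquad\text{for every } w. \tag{9}$$

We apply this inequality twice.

*Convergence.* Take $w=z^*$, as in the usual analysis of Newton's method [13]. As $z\to z^*$,

$$\ell_z(z^*)=F(z)-F(z^*)-F'(z)(z-z^*)=o(\|z-z^*\|).$$

After shrinking $B$, (9) gives $\|z^+-z^*\|\le\frac12\|z-z^*\|$ on $B$. Since $V$ is continuous and $V(y^*)=\lambda^*$, we have $z^{(0)}\in B$ when $(x^{(0)},y^{(0)})$ is close enough to $(x^*,y^*)$. All iterates are then uniquely defined, remain in $B$ and tend to $z^*$.

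*Rate.* For $z\in B$, choose $\eta\in\mathbb R^m$ with

$$U(y)+U'(y)(\eta-y)=U(y^*),\qquad V(y)+V'(y)(\eta-y)=V(y^*). \tag{10}$$

This is possible. For each $i$, (10) imposes two scalar equations on $\eta_i$. Because $y_i$ and $y_i^*$ have the same sign, (4) shows that one of them reads $0=0$, while in the other $\eta_i$ has a nonzero coefficient.

Take $w=(x^*,\lambda^*,\eta)$. By (7), (10) and (5),

$$\ell_z(w)=\begin{pmatrix}\nabla_xL(x,\lambda^*)-\nabla^2_{xx}L(x,\lambda)(x-x^*)\\ G(x^*)-G(x)+G'(x)(x-x^*)\\ 0\end{pmatrix}. \tag{11}$$

This vector is $o(\|x-x^*\|)$ as $z\to z^*$. Indeed, $\nabla^2_{xx}L$ and $G'$ are continuous, and since $\nabla_xL(x^*,\lambda^*)=0$,

$$\begin{aligned}\nabla_xL(x,\lambda^*)&=\nabla^2_{xx}L(x^*,\lambda^*)(x-x^*)+o(\|x-x^*\|),\\ G(x)-G(x^*)&=G'(x^*)(x-x^*)+o(\|x-x^*\|).\end{aligned}$$

By (9), the vector $z^+-w=(x^+-x^*,\ \lambda^+-\lambda^*,\ y^+-\eta)$ is also $o(\|x-x^*\|)$. Its first two blocks, with $z=z^{(k)}$, give (8). ■

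**Remark 2.** Theorem 2 of [1] also assumes a property P4, namely $uv'=u'v=0$. It was not needed here, and it follows from P1 and P2. Second derivatives of $u$ and $v$ were not used either, so continuous differentiability would suffice in P2.

## 5 Test example

A problem whose Newton step can be written out shows why the second point in the proof contains $\eta$ instead of $y^*$.

**Example 1.** Minimize $2x$ subject to $1-x^2\ge0$, using the functions (3). Here $z^*=(-1,1,-1)$, and A1–A3 hold. For $x\ne0$ and $y<0$, the equations $\ell_z(z^+)=0$ give

$$x^++1=\frac{(x+1)^2}{2x},\qquad \lambda^+-1=\frac{(\lambda-1)(x+1)-\lambda(x^++1)}{x},$$

$$y^++1=\frac{(y+1)^2(2y-1)-(\lambda^+-1)}{3y^2}.$$

The first two errors are $o(|x+1|)$ as $z\to z^*$, in agreement with (8). The third is not. If $x=-1$ and $y\ne-1$, then $x^+$ and $\lambda^+$ are exact but $y^+\ne y^*$. Thus the error in $y$ cannot be added to the left side of (8).

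## 6 Conclusion

Under A1–A3, both the local convergence of Moraru's method and its primal superlinear rate follow from the single inequality (9). The assumptions on the problem serve only to give the sign pattern (6) and an invertible Jacobian. The rate then comes from the solvability of (10), which leaves a residual that is small compared with the primal error alone. The same estimate bounds the new multiplier error at no extra cost.
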